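# Identifying Measurement and Mechanistic Anomalies without Knowing the Causal Model

Claude

*Autonomous unpublished manuscript*

## Abstract

An outlying value may have been recorded wrongly, or it may come from a causal mechanism that failed. Suhr, Kaltenpoth and Vreeken model both cases as latent interventions. They prove that the intervention probabilities are identifiable for almost all polynomial Gaussian models, provided that the graph, the mechanisms and the outlier distributions are known. We show that the contaminated distribution itself determines these objects. Given only a causal order, we characterize exactly which additive noise models are observationally equivalent, with nonparametric mechanisms, noises and outliers. For Gaussian noise we also identify the graph, even for linear mechanisms, where the anomalies orient the edges. For polynomial Gaussian models in which every mechanism can fail, the graph, the mechanisms, the outlier distributions and the reduced intervention probabilities are jointly identifiable if and only if the outlier distribution differs from the clean distribution at every root.

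## 1 Introduction

A faulty sensor and a faulty process call for different responses, yet both produce unusual values. Suhr, Kaltenpoth and Vreeken [1] separate them causally: a *mechanistic anomaly* replaces the true value of a variable, and a *measurement anomaly* replaces only its record.

Consider the chain $X\to Y\to Z$ and a sample in which $Y$ does not fit $X$. If $Z$ fits the recorded $Y$, we suspect the mechanism of $Y$. If $Z$ instead fits the value of $Y$ predicted from $X$, we suspect the sensor. This reasoning presupposes that we know the chain and its normal behavior.

The main theorem of [1] makes the same presupposition. It fixes the DAG, the clean model and the outlier distributions, and identifies the anomaly probabilities up to the split between the two types at sinks. It covers polynomial mechanisms with Gaussian noise and Gaussian outliers, outside an unspecified null set of parameters. In the unsupervised setting, however, all the fixed objects must be learned from contaminated data. The method of [1] accordingly fits nonparametric additive noise models, which that theorem does not cover, and [1] names causal discovery under contamination as future work.

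We make three contributions. (i) Given only a causal order, we characterize observational equivalence of nonparametric models (Theorem 4.1). As a special case, the theorem of [1] holds without polynomial or Gaussian assumptions, with an exact condition in place of genericity. (ii) For Gaussian noise, we identify the DAG while all mechanisms, outlier densities and probabilities are unknown (Theorem 4.5). (iii) For the model class of [1], we give a necessary and sufficient condition for identifying the whole reduced model from the observed distribution alone (Theorem 4.6).

## 2 Related Work

The model and the reduction at sinks are due to [1], which to our knowledge contains the only earlier identifiability result for it. Their proof shows that the mixture components are generically linearly independent. It therefore compares weights of fixed components, whereas we let the components vary.

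Unlabeled mixtures of interventions have been studied without measurement anomalies. Kumar and Sinha [2] assume a known causal Bayesian network. Kumar, Shiragur and Uhler [3] recover mixtures of single-node Gaussian interventions in linear Gaussian models. With observational samples and interventional faithfulness, they obtain the interventional Markov equivalence class.

Measurement anomalies alone form the independent cellwise contamination model [4]. Under nodewise corruption, discrete tree models are identifiable up to exchanges at the leaves [5], and linear models with additive measurement error are treated in [6]. In these works the errors do not propagate.

On clean data, nonlinear Gaussian additive noise models have an identifiable DAG [7, 8]. We borrow from this literature the strategy of removing one sink at a time. Kitamura and Laage [9] identify mixtures of regressions with exactly observed covariates by comparing shifts across covariate values. We use this idea too, but our covariates are themselves corrupted at unknown rates.

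## 3 Causal Model

Let $\mathcal G$ be a DAG on $[d]=\{1,\dots,d\}$ with parent sets $\mathrm{Pa}_j$. Roots have no parents and sinks have no children. "Almost every" (a.e.) refers to Lebesgue measure, and identities between functions are meant a.e. We write $\varphi_\sigma$ for the density of $\mathcal N(0,\sigma^2)$.

### 3.1 Clean Mechanisms

Node $j$ has a Borel function $f_j$ of its parents, constant at roots, and an additive noise $U_j$ with density $\nu_j$. Its *clean conditional* is $P_j=\nu_j(x_j-f_j(x_{\mathrm{Pa}_j}))$. Throughout we assume:

- **(A1) Regular noise.** Each $\nu_j$ is positive a.e., and its characteristic function vanishes on no interval.
- **(A2) No flat pieces.** For each edge $i\to j$ and a.e. value of the other parents, every level set of $x_i\mapsto f_j(x_{\mathrm{Pa}_j})$ is null.

Gaussian, Laplace and Student noise satisfy (A1). Every polynomial or real-analytic function that depends on all its arguments satisfies (A2), but not even continuity is required.

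### 3.2 The Two Anomaly Types

**Definition 3.1 (Anomaly model [1]).** A model $M$ generates latent states $\mathbf X^*$ and observations $\mathbf X$ by
$$X_j^*=(1-Z_j)\big(f_j(X^*_{\mathrm{Pa}_j})+U_j\big)+Z_jO_j^{\rm mech},\qquad X_j=(1-W_j)X_j^*+W_jO_j^{\rm meas}.$$
Here $Z_j\sim\mathrm{Bernoulli}(\pi_j)$ and $W_j\sim\mathrm{Bernoulli}(\omega_j)$ with $\pi_j,\omega_j\in[0,1)$. The outliers $O_j^{\rm mech}$ and $O_j^{\rm meas}$ have arbitrary densities $g_j$ and $h_j$. All exogenous variables are independent.

We write $q=\prod_j((1-\pi_j)P_j+\pi_jg_j)>0$ for the density of $\mathbf X^*$ and $p$ for that of $\mathbf X$. Subscripts denote marginals. Put
$$r_j=(1-\pi_j)(1-\omega_j),\qquad \rho_j=1-r_j,\qquad \bar P_j=\int P_j\,q_{\mathrm{Pa}_j}\,dx_{\mathrm{Pa}_j}.$$
As in [1], $\boldsymbol\pi_{\rm red}$ lists $(\pi_j,\omega_j)$ at non-sinks and $\rho_j$ at sinks.

Primes refer to a second model $M'$. The two models are *equivalent* if $p=p'$. A feature of $M$ is *identifiable* in a class if all equivalent models in the class share it.

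## 4 Identifiability of Mechanisms, Graph and Anomaly Types

We first assume that a causal order is given, then remove this assumption, and finally return to polynomial Gaussian models. All proofs are in the appendix.

**Given causal order.** For two models put $c_j=(1-\omega_j)/(1-\omega_j')$ and $c^A=\prod_{j\in A}c_j$. Let $\Pi_jF=q_j(x_j)\int F\,dx_j$. A set $U$ *interacts* if its Lancaster interaction [10]
$$\Lambda_U=\prod_{j\in U}(\mathrm{Id}-\Pi_j)\,q_U$$
is nonzero. Singletons never interact, and a pair interacts exactly when its latent variables are dependent.

**Theorem 4.1 (Exact characterization of equivalent models).** *Let $1,\dots,d$ be a topological order of both $M$ and $M'$. They are equivalent if and only if they have the same DAG and the following hold.*

*(a) $p_j=p_j'$ at every node, and $q_j=q_j'$ at every non-sink.*

*(b) $P_k=P_k'$ and $r_k'=r_k\,c^{\mathrm{Pa}_k}$ at every non-root $k$.*

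*(c) For every non-root $k$ and every interacting $U\subseteq[k]$,*
$$c^{\mathrm{Pa}_k\cap U}=1\ \text{ if }k\notin U,\qquad c^{\mathrm{Pa}_k\setminus U}=1\ \text{ if }k\in U.$$

Thus a causal order always determines the DAG and all clean conditionals at non-roots, however frequent the anomalies are. Condition (c) is a linear system in $\log c$, which a weak form of faithfulness lets us solve. Call a root *pendant* if it has exactly one child and that child has no other parent.

**Corollary 4.2 (Unknown outlier distributions).** *Suppose $X_j^*$ and $X_k^*$ are dependent for every edge $j\to k$. Then (c) holds exactly when $c_j=1$ at all non-sinks other than pendant roots. Given a causal order, the following are therefore identifiable:*

1. *$\omega_j$ and $\omega_jh_j$ at every non-sink that is not a pendant root;*
2. *$\rho_k$ at every non-root that is not the child of a pendant root, and also $\pi_k$ and $\pi_kg_k$ if that node is not a sink.*

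The exceptions are real (Appx. A.5). If the components at the roots are known, only the ambiguity at sinks remains, and no faithfulness is needed.

**Corollary 4.3 (Known components at the roots).** *Fix a causal order and, at every root, the densities $P_j$ and $g_j=h_j$. Leave everything else unknown. Then $\boldsymbol\pi_{\rm red}$ is identifiable if and only if $P_j\ne g_j$ at every root.*

This implies the generic identifiability of $\boldsymbol\pi_{\rm red}$ proved in [1]. Indeed, the parameters at which a polynomial ignores a parent, or a root has $P_j=g_j$, form a null set.

**Unknown graph.** Linear Gaussian edges can often be reversed. We show that a mechanistic anomaly at the source of the edge prevents this, unless the anomaly is invisible in the following sense.

**Definition 4.4 (Affine edges and quiet nodes).** An edge $k\to l$ is *affine* if $f_l$ is a.e. equal to an affine function of $x_k$, for a.e. value of the other parents. A root $k$ is *quiet* if $q_k$ is Gaussian. A non-root $k$ is *quiet* if $\pi_k=0$ or $g_k=q_k$.

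**Theorem 4.5 (Identifiability of the graph).** *Let $M$ and $M'$ be equivalent models with Gaussian noise at their non-roots. If no affine edge of $M$ leaves a quiet node, then $M$ and $M'$ have the same DAG.*

Nothing further is required of $M'$. Within this class, the preceding results thus hold without a given order.

**Polynomial Gaussian SCMs.** Call a model *polynomial Gaussian* if all $f_j$ are polynomials, all $\nu_j$ and $g_j=h_j$ are Gaussian, and all $\rho_j<1/2$. The last condition follows from the assumption in [1] that most samples are clean. The DAG and the degrees are not fixed.

**Theorem 4.6 (Joint identifiability under polynomial Gaussian SCMs).** *Let $M$ be polynomial Gaussian with all $\pi_j>0$. Among all polynomial Gaussian models, the following are equivalent.*

1. *$P_j\neq g_j$ at every root of $M$.*
2. *$\boldsymbol\pi_{\rm red}$ is identifiable.*
3. *The DAG, all clean conditionals, all outlier distributions and $\boldsymbol\pi_{\rm red}$ are identifiable.*

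In that case the observed distribution alone determines each sample's posterior over root causes and, at non-sinks, over anomaly types.

## 5 Conclusion

Telling measurement anomalies from mechanistic ones does not require a known clean model. A causal order suffices for nonparametric additive noise models, up to ambiguities that we described exactly. For Gaussian noise, the order itself follows from nonlinearity or from the anomalies.

**Limitations.** Our results concern the population distribution and give no sample complexity. Outliers must have densities, which excludes sensors stuck at a constant. The condition of Theorem 4.5 is sufficient, and we do not claim that it is necessary.

**Future Work.** Natural next steps are identifying the DAG under non-Gaussian noise and finding estimators with finite-sample guarantees.

## References

[1] H. Suhr, D. Kaltenpoth, J. Vreeken. Root cause analysis of measurement and mechanistic anomalies. arXiv:2601.23026, 2026.

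[2] A. Kumar, G. Sinha. Disentangling mixtures of unknown causal interventions. UAI, 2021.

[3] A. Kumar, K. Shiragur, C. Uhler. Learning mixtures of unknown causal interventions. arXiv:2411.00213, 2024.

[4] F. Alqallaf, S. Van Aelst, V. Yohai, R. Zamar. Propagation of outliers in multivariate data. Ann. Statist. 37, 2009.

[5] A. Katiyar, S. Basu, V. Shah, C. Caramanis. Recoverability landscape of tree structured Markov random fields under symmetric noise. arXiv:2102.08554, 2021.

[6] K. Zhang, M. Gong, J. Ramsey, K. Batmanghelich, P. Spirtes, C. Glymour. Causal discovery in the presence of measurement error: identifiability conditions. arXiv:1706.03768, 2017.

[7] P. Hoyer, D. Janzing, J. Mooij, J. Peters, B. Schölkopf. Nonlinear causal discovery with additive noise models. NIPS, 2008.

[8] J. Peters, J. Mooij, D. Janzing, B. Schölkopf. Causal discovery with continuous additive noise models. JMLR 15, 2014.

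[9] Y. Kitamura, L. Laage. Nonparametric analysis of finite mixtures. arXiv:1811.02727, 2018.

[10] H. O. Lancaster. *The Chi-squared Distribution*. Wiley, 1969.

[11] S. Lang. *Algebra*, revised 3rd ed. Springer, 2002.

[12] S. Yakowitz, J. Spragins. On the identifiability of finite mixtures. Ann. Math. Statist. 39, 1968.

## A Appendix

### A.1 Anomalies as channels

A *channel* $(c,\eta)$ at node $j$ is the operator $F\mapsto cF+\eta(x_j)\int F\,dx_j$ on integrable functions. Here $c>0$, and $\eta\in L^1(\mathbb R)$ may be signed, with $\int\eta=1-c$. Channels at one node form a group:
$$(c,\eta)\circ(c',\eta')=(cc',c\eta'+\eta),\qquad (c,\eta)^{-1}=(1/c,-\eta/c).$$
Channels at different nodes commute, and we write $S_A=\prod_{j\in A}S_j$. A channel at $j$ preserves $\int F\,dx_j$ and commutes with multiplication by functions that do not involve $x_j$.

With $T_j=(1-\omega_j,\omega_jh_j)$ we have $p_A=T_Aq_A$ for every $A$. In a topological order, $q_{[k]}$ is obtained from $q_{[k-1]}P_k$ by the channel $(1-\pi_k,\pi_kg_k)$ at $k$.

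For a finite signed measure $\lambda$ on $\mathbb R$, let $\lambda^{\rm at}$ be its atomic part. We use two classical facts. First, $(\lambda*\lambda')^{\rm at}=\lambda^{\rm at}*\lambda'^{\rm at}$, because convolution with an atomless measure is atomless. Second, convolution with $\nu_j$, or with a nonzero finitely supported measure, is injective, because its Fourier transform is nonzero on a dense set.

The next lemma is our main tool. After deconvolving the noise, correctly recorded parents leave an atom, while misrecorded parents leave none.

**Lemma A.1 (One atom).** *Let $A\subseteq B$ and $k\notin B$, and write $z=x_B$, $y=x_k$. Let $f$ be a function of $z_A$ satisfying (A2), $\nu$ a density, $\mu\in L^1(\mathbb R^B)$, and $S_j=(c_j,\eta_j)$ channels. Then for a.e. $z$,*
$$S_kS_B\big[\mu(z)\,\nu(y-f(z))\big]=c_k\,(\nu*\lambda_z)(y)+(S_B\mu)(z)\,\eta_k(y),$$
*where $\int\|\lambda_z\|\,dz<\infty$ and*
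$$\lambda_z=c^A\,(S_{B\setminus A}\mu)(z)\,\delta_{f(z)}+\sum_{\emptyset\ne U\subseteq A}\ \prod_{j\in U}\eta_j(z_j)\ \lambda_z^U. \tag{1}$$
*Each $\lambda^U_z$ is atomless and does not depend on $z_U$.*

*Proof.* The channels in $B\setminus A$ act on $\mu$ alone and give $v=S_{B\setminus A}\mu$. Expand $S_A$ according to the set $U$ of coordinates that are integrated out. This yields (1), where $\lambda_z^U$ is the image of $c^{A\setminus U}v(t_U,z_{B\setminus U})\,dt_U$ under $t_U\mapsto f(t_U,z_{B\setminus U})$. By (A2) and Fubini's theorem, this map has null level sets for a.e. $z$, so $\lambda^U_z$ is atomless. Integrability follows from $v,\eta_j\in L^1$. Finally apply $S_k$. ∎

### A.2 Identifiability given a causal order

In this section $S_j=(T_j')^{-1}T_j=(c_j,\eta_j)$, with $c_j$ as in Section 4. Then $p_A=p'_A$ is equivalent to $q'_A=S_Aq_A$.

**Lemma A.2 (Common sink).** *Let $k$ be a sink of both $M$ and $M'$. Put $B=[d]\setminus\{k\}$, $A=\mathrm{Pa}_k$ and $\Delta=q-q_Bq_k$. Suppose $p_B=p_B'$ and $p_k=p_k'$. Then $p=p'$ if and only if $\mathrm{Pa}_k'=A$ and, in case $A\neq\emptyset$,*
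$$P_k=P_k',\qquad r_k'=r_kc^A,\qquad S_Aq_B=q_B,\qquad S_A\Delta=c^A\Delta. \tag{2}$$

*Proof.* We drop the index $k$ from $f,\nu,r$. The equation $p=p'$ means $T_k'q'=S_BT_kq$. Assume this in Steps 1 and 2.

The function $T_kq$ arises from $q_BP_k$ by a channel $(r,\gamma)$ at $k$, and likewise for $M'$. Apply Lemma A.1 and divide by $S_Bq_B=q_B'>0$. For a.e. $z$,
$$r'\nu'*\delta_{f'(z)}+\gamma'=r\,\nu*\ell_z+\gamma,\qquad \ell_z=\lambda_z/q'_B(z). \tag{3}$$
Here $\ell_z^{\rm at}=a(z)\delta_{f(z)}$ with $a=c^AS_{B\setminus A}q_B/q_B'$. Since $\int a\,q_B'=c^A$, the function $a$ is not a.e. zero.

**Step 1: The mechanism.** If $k$ is a root of $M'$, then (3) makes $\ell_z$ constant in $z$. Hence $f$ is constant and $A=\emptyset$. By symmetry, we may assume that $k$ is a root in neither model.

Fix $z_0,z_1$ at which the above holds and $f'(z_0)\ne f'(z_1)$. Put $D=\delta_{f'(z_1)}-\delta_{f'(z_0)}$. By (3),
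$$r\,\nu*(\ell_z-\ell_{z_0})=r'\nu'*(\delta_{f'(z)}-\delta_{f'(z_0)}).$$
Convolve with $D$, insert the same identity for $z=z_1$, and cancel $r\nu$:
$$(\ell_z-\ell_{z_0})*D=(\ell_{z_1}-\ell_{z_0})*(\delta_{f'(z)}-\delta_{f'(z_0)}).$$
Taking atomic parts gives
$$a(z)\,\delta_{f(z)}*D=E*\delta_{f'(z)}+C,$$
where $E$ and $C$ are finitely supported and do not depend on $z$.

By (A2), for a.e. $z$ neither of the two $z$-dependent terms has an atom in the support of $C$. So $C=0$ and $a(z)\delta_{f(z)-f'(z)}*D=E$. By injectivity, $a(z)\delta_{f(z)-f'(z)}$ is the same nonzero measure for a.e. $z$.

Thus $f-f'$ is constant, and (A2) gives $\mathrm{Pa}'_k=A$. Shifting $\nu'$, we may assume $f'=f$. Moreover $a$ is constant, so $a=c^A$. This says $S_{B\setminus A}q_B=S_Bq_B$, and therefore $S_Aq_B=q_B$.

**Step 2: The noise and the rate.** Marginalizing $S_Aq_B=q_B$ gives $\eta_j=(1-c_j)q_j$ for $j\in A$. Put $\theta=r'\nu'-rc^A\nu$. By (1) and (3),
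$$q_B'(z)\big(\theta*\delta_{f(z)}+\gamma'-\gamma\big)=r\,\nu*\sum_{U\ne\emptyset}\ \prod_{j\in U}(1-c_j)q_j(z_j)\ \lambda_z^U .$$
Divide by $\prod_{j\in A}q_j(z_j)$. Each summand on the right is then independent of at least one $z_j$ with $j\in A$.

Choose two values for each coordinate in $A$, fix the other coordinates, and take the alternating sum over the corners of this box. The right side cancels, leaving
$$\theta*N+N(\mathbb R)(\gamma'-\gamma)=0,\qquad N=\sum_{\text{corners }z}\pm\frac{q'_B(z)}{\prod_{j\in A}q_j(z_j)}\,\delta_{f(z)}.$$
For a.e. pair of boxes, the values of $f$ at all their corners are distinct. Indeed, of any two corners, one has a free coordinate in $A$ that the other does not use, and (A2) applies to that coordinate.

The two measures $N$ are then linearly independent, so some nonzero combination $N_0$ of them has total mass zero. It satisfies $\theta*N_0=0$, hence $\theta=0$. Integrating gives $r'=rc^A$, and then $\nu'=\nu$.

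**Step 3: The remaining condition.** If $k$ is a root of both models, then $p=p_Bp_k=p'$. Otherwise assume only $\mathrm{Pa}_k'=A$ and the first three identities in (2). Then $q_B'=S_{B\setminus A}q_B$, so $q'_A=q_A$ and $\bar P_k'=\bar P_k$. We have
$$T_kq=q_Bp_k+r\,q_B(P_k-\bar P_k),\qquad r\,q_B(P_k-\bar P_k)=(1-\omega_k)\Delta .$$
Using the first formula in both models, we obtain
$$T_k'q'=q_B'p_k+(1-\omega_k)S_{B\setminus A}(c^A\Delta),\qquad S_BT_kq=q_B'p_k+(1-\omega_k)S_{B\setminus A}(S_A\Delta).$$
These agree exactly when $S_A\Delta=c^A\Delta$. This completes both directions. ∎

*Proof of Theorem 4.1.* Apply Lemma A.2 to the submodels on $[k]$ for $k=1,\dots,d$. By induction, the models are equivalent exactly when the DAGs agree, $p_j=p'_j$ for all $j$, and (2) holds at every non-root $k$ with $B=[k-1]$ and $\Delta=q_{[k]}-q_{[k-1]}q_k$.

The equation $p_j=p_j'$ means $q_j'=S_jq_j$, and (2) implies $S_jq_j=q_j$ at non-sinks. So (a) and (b) are necessary. It remains to show that, under (a), the last two identities of (2) are equivalent to (c).

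Under (a), $S_j=\Pi_j+c_j(\mathrm{Id}-\Pi_j)$ at non-sinks. Expanding $\prod_{j\le k}(\Pi_j+(\mathrm{Id}-\Pi_j))$ gives
$$q_{[k]}=\sum_{U\subseteq[k]}\Lambda_U\prod_{j\in[k]\setminus U}q_j. \tag{4}$$
The terms with $k\notin U$ sum to $q_{[k-1]}q_k$, and the others sum to $\Delta$. The nonzero terms are linearly independent, because they lie in the ranges of mutually annihilating projections. Since $S_A$ multiplies the term of $U$ by $c^{A\cap U}$, the claim follows. ∎

*Proof of Corollary 4.2.* Assume (c), and let $j$ be a non-sink that is not a pendant root.

Suppose $j$ has a child $k$ with parent set $A$ of size $m\ge2$. The sets $U=\{i,k\}$ give $c_i=c^A$ for all $i\in A$. Thus $c^A=(c^A)^m$, and $c_j=1$.

Otherwise let $k$ be the last child of $j$, so that $\mathrm{Pa}_k=\{j\}$. Node $j$ has a parent or another child $i<k$, and $U=\{i,j\}$ gives $c_j=1$.

Conversely, let $j$ be a pendant root with child $k$. Then $c_j$ occurs only in the conditions for $k$. The pair $(X_j^*,X_k^*)$ is independent of the other variables in $[k]$, so an interacting $U\subseteq[k]$ contains both $j$ and $k$ or neither. These conditions are therefore vacuous.

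Finally, $c_j=1$ and $S_jq_j=q_j$ give $T_j=T_j'$, which is item 1. Item 2 follows from item 1, (a), (b), $\bar P_k=\bar P'_k$ and $\pi_kg_k=q_k-(1-\pi_k)\bar P_k$. ∎

*Proof of Corollary 4.3.* If $P_j=g_j$ at a root, changing $\pi_j$ changes $\boldsymbol\pi_{\rm red}$ but not $p$.

Otherwise, at a root we have $p_j=r_jP_j+\rho_jg_j$ and $q_j=(1-\pi_j)P_j+\pi_jg_j$. By (a), $r_j=r_j'$ at all roots and $\pi_j=\pi'_j$ at non-sink roots. Hence $c_j=1$ at non-sink roots.

We extend this to all non-sinks $j$ by induction along the order. If $j$ is not a root, then $q_{[j]}\neq q_{[j-1]}q_j$. By (4), some interacting $U\subseteq[j]$ contains $j$. For a child $k$ of $j$, (c) gives $c^{\mathrm{Pa}_k\cap U}=1$. All other members of $\mathrm{Pa}_k\cap U$ are earlier non-sinks, so $c_j=1$.

Thus $\omega_j=\omega_j'$ at all non-sinks, and (b) gives $r_k=r_k'$ at all non-roots. Hence $\boldsymbol\pi_{\rm red}=\boldsymbol\pi'_{\rm red}$. ∎

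### A.3 Identifiability of the graph

We prove three lemmas, and then show that every sink of $M'$ is a sink of $M$.

For $\tau>0$, let $\mathcal E_\tau$ be the real vector space of entire functions $G$ that are real on $\mathbb R$ and satisfy $|G(\zeta)|=O(e^{\tau|\zeta|^2})$. For $\tau=1/(2\sigma^2)$ it contains $\varphi_\sigma*\lambda$ for every finite signed measure $\lambda$.

**Lemma A.3 (Growth forces affinity).** *Let $v>0$ and $F$ be measurable on $\mathbb R$, and let $F$ have null level sets. Let $\mathcal W$ be a finite-dimensional space of functions. If $ve^{yF}\in\mathcal E_\tau+\mathcal W$ for a.e. $y\in\mathbb R$, then $F$ is a.e. affine.*

*Proof.* Let $m=\dim\mathcal W$ and fix $t\in\mathbb R$. Choose distinct $y_0,\dots,y_{2m}$ such that the hypothesis holds at all $y_i$ and $y_i+t$. Solving at most $2m$ linear equations, we find $b\ne0$ such that
$$D_t=v\sum_ib_ie^{y_iF}\qquad\text{and}\qquad N_t=e^{tF}D_t$$
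both lie in $\mathcal E_\tau$. A nontrivial real exponential sum has finitely many real zeros, so $D_t\ne0$ a.e. Hence $e^{tF}$ agrees a.e. with the meromorphic function $G_t=N_t/D_t$.

By the identity theorem, $G_1=G_{1/n}^n$ for every $n$, so $G_1$ has no zeros or poles. Write $G_1=e^H$ with $H=\sum_jH_j\zeta^j$ entire and real on $\mathbb R$. Then $F=H$ a.e., and $e^{nH}=N_n/D_n$.

Let $\langle\cdot\rangle_R$ denote the mean over the circle $|\zeta|=R\ge1$. For nonzero $G\in\mathcal E_\tau$, Jensen's formula bounds $\langle\log|G|\rangle_R$ from below. Therefore $\langle|\log|G||\rangle_R\le2\tau R^2+O(1)$. For $j\geq1$ this gives
$$|H_j|R^j\le2\langle|\mathrm{Re}\,H|\rangle_R\le\frac{8\tau R^2+O_n(1)}{n}.$$
Letting $R\to\infty$ and then $n\to\infty$ shows $H_j=0$ for $j\ge2$. ∎

Let $\Psi(s_0,s_1,s_2,s_3)=s_0s_2^3-s_1^3s_3$. For a function $F$ of $x$ and possibly further variables, write $F_i$ for its value at $x+it$, $i=0,\dots,3$, and $\Psi(F)=\Psi(F_0,\dots,F_3)$. Call $F$ *log-quadratic in $x$* if $\Psi(F)=0$ for a.e. value of $x$, $t$ and the further variables.

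Functions that do not involve $x$ have this property. It is preserved by multiplication with the exponential of a quadratic polynomial in $x$, whose coefficients may depend on the further variables.

**Lemma A.4 (Log-quadratic functions).** *A log-quadratic $F\in L^1(\mathbb R)$ is a constant multiple of a Gaussian density.*

*Proof.* Suppose $E=\{F\ne0\}$ has positive measure. For a.e. $(a,b)\in E^2$, the identity with $a=x$ and $b=x+2t$ gives $(3b-a)/2\in E$.

For a bounded $E_0\subseteq E$ of positive measure, the image of Lebesgue measure on $E_0^2$ under this map has a nonzero continuous density. So $E$ contains an interval, up to a null set. Applying the map to this interval gives the concentric interval of twice the length. Hence $F\ne0$ a.e.

For bounded continuous $\psi$ on $\mathbb R\setminus\{0\}$ and a.e. $x$,
$$\psi(F(x))=\int_0^1\psi\!\left(\frac{F(x+t)^3F(x+3t)}{F(x+2t)^3}\right)dt .$$
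The right side is continuous in $x$, since translation is continuous in measure on bounded intervals. Taking $\psi=\operatorname{sgn}$ and $\psi=\arctan\log|\cdot|$ shows that $F$ has constant sign and that $\log|F|$ has a continuous version.

That version has vanishing third differences, so it is a polynomial of degree at most two. Integrability makes its quadratic coefficient negative. ∎

The next lemma uses the extension theorem for homomorphisms [11, Ch. VII, §3]. *If $\mathcal R$ is a subring of a field $K$ and $0\ne\Gamma\in K$, then every homomorphism from $\mathcal R$ to an algebraically closed field extends to $\mathcal R[\Gamma]$ or to $\mathcal R[\Gamma^{-1}]$.*

**Lemma A.5 (Removing the last node).** *Order $M$ topologically. Let $l>k$ be a non-root with noise $\varphi_\sigma$, and let the edge $k\to l$ be absent or affine. Let $S_j$ be arbitrary channels and $J\subseteq[l]$. If $S_Jq_{[l]}$ is log-quadratic in $x_k$, then so is $S_{J'}q_{[l-1]}$ for some $J'\subseteq J\setminus\{l\}$. If the edge is present, $J'$ can be taken disjoint from $\mathrm{Pa}_l$.*

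*Proof.* Write $x=x_k$, $y=x_l$, $f=f_l$, and $z$ for the other coordinates in $[l]$. We have $f_i=f_0+i\beta t$. The slope $\beta=\beta(z)$ is zero if the edge is absent, and nonzero a.e. otherwise. Put
$$u=S_{J\setminus\{l\}}q_{[l-1]},\qquad w=S_{J\setminus(\mathrm{Pa}_l\cup\{l\})}q_{[l-1]},\qquad v=w\,e^{-f^2/2\sigma^2}.$$
As $f$ is affine in $x$, $w$ is log-quadratic if $v$ is. So it suffices to show that $\Psi(v)=0$ a.e., or that the edge is absent and $\Psi(u)=0$ a.e.

Let $e_s(y)=e^{sy/\sigma^2}$. Let $\mathcal R$ consist of the functions $\int e_s\,m(ds)$, where $m$ is a signed measure and $|m|$ has all exponential moments. The function determines $m$, and products correspond to convolutions. Hence $\mathcal R$ is an $\mathbb R$-algebra of real-analytic functions, and replacing $m$ by $m^{\rm at}$ defines an $\mathbb R$-algebra homomorphism $\chi:\mathcal R\to\mathcal R$.

We use Lemma A.1 and $\varphi_\sigma(y-s)=\varphi_\sigma(y)e_s(y)e^{-s^2/2\sigma^2}$. Up to a positive constant,
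$$S_Jq_{[l]}/\varphi_\sigma(y)=L+u\,\Gamma,\qquad L=L_{x,z}\in\mathcal R,\qquad \chi(L)=v\,e_f,$$
where $\Gamma$ is a fixed measurable function of $y$. So for a.e. $(x,t,z)$,
$$\Psi(L+u\Gamma)=0 \tag{5}$$
in the ring of measurable functions of $y$ modulo null sets.

Let $K$ be the quotient of this ring by a maximal ideal. Nonzero elements of $\mathcal R$ vanish only on null sets and so are units of the ring. Hence $\mathcal R$ embeds in the field $K$, and (5) holds in $K$. Regard $\chi$ as a map into an algebraic closure $\Omega$ of the fraction field of $\mathcal R$.

An extension to $\mathcal R[\Gamma^{-1}]$ with $\chi(\Gamma^{-1})\ne0$ extends further to $\Gamma$. The extension theorem therefore leaves two cases. Which one occurs does not depend on $(x,t,z)$.

**Case 1: $\chi$ extends to $\mathcal R[\Gamma]$.** Put $\xi=\chi(\Gamma)\in\Omega$. By (5), $e_{f_0}$ is a root of the polynomial
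$$Y\mapsto\Psi\big((v_i\,e_{i\beta t}\,Y+u_i\,\xi)_{i=0}^3\big).$$
Its coefficients lie in the field $\mathbb R(\xi,e_{\beta t})$, and the coefficient of $Y^4$ is $e_{6\beta t}\Psi(v)$. So if $\Psi(v)\neq0$, then $e_{f_0}$ is algebraic over this field.

The field has transcendence degree at most two over $\mathbb R$. Functions $e_s$ with $\mathbb Q$-linearly independent indices are algebraically independent over $\mathbb R$. Hence $\Psi(v)\ne0$ forces $f_0$ into a countable set that depends only on $\beta t$.

If the edge is present, fix $(t,z)$; only countably many $x$ qualify. If it is absent, the countable set is fixed, and its preimage under $f$ is null by (A2). Either way, $\Psi(v)=0$ a.e.

**Case 2: $\chi$ extends to $\mathcal R[\epsilon]$, where $\epsilon=\Gamma^{-1}$ and $\chi(\epsilon)=0$.** By homogeneity, (5) gives
$$0=\Psi(u+\epsilon L)=\Psi(u)+\epsilon\sum_i\partial_i\Psi(u)L_i+\epsilon^2Q,\qquad Q\in\mathcal R[\epsilon].$$
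Applying $\chi$ yields $\Psi(u)=0$, which suffices if the edge is absent. If it is present, divide by $\epsilon$ and apply $\chi$ again:
$$\sum_i\partial_i\Psi(u)\,v_i\,e_{f_i}=0.$$
The $f_i$ are distinct, so the term $i=0$ vanishes. That is, $u(x+2t,z)^3\,v(x,z)=0$ a.e.

Thus for a.e. $z$, either $v(\cdot,z)=0$ or $u(\cdot,z)=0$. In the first case $\Psi(v)=0$ trivially. In the second, (5) reads $\Psi(L)=0$, and applying $\chi$ gives $\Psi(v)=0$. ∎

*Proof of Theorem 4.5.* We center all Gaussian noises. Let $k$ be a sink of $M'$, and suppose it has a child in $M$. We show that all edges leaving $k$ are affine and that $k$ is quiet, contradicting the hypothesis. Order $M$ so that the nodes after $k$ are exactly its descendants, and write $x=x_k$.

**Step 1: What $M'$ says about $q$.** Let $z$ collect all coordinates other than $x$. The density $q'$ arises from $q'_{[d]\setminus\{k\}}(z)\varphi_{\sigma'}(x-f'_k(z))$ by a channel at $k$. If $k$ is a root of $M'$, this holds with $f'_k$ replaced by $0$, $\sigma'=1$ and the channel $(1,q_k'-\varphi_1)$.

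Since $q$ and $q'$ differ by channels, there are channels $S_j$ and a nonzero $\mu\in L^1$ with
$$S_Jq=\mu(z)\,\varphi_{\sigma'}(x-f'_k(z)),\qquad J=\mathrm{Pa}_k'\cup\{k\}. \tag{6}$$
Here the channels outside $J$ have been absorbed into $\mu$. Apply Lemma A.1 to the inverse channels and absorb a constant into $\lambda_z$. We obtain
$$q(x,z)=(\varphi_{\sigma'}*\lambda_z)(x)+q_{[d]\setminus\{k\}}(z)\,\eta(x), \tag{7}$$
where $\eta$ is fixed and $\lambda_z^{\rm at}$ is a positive multiple of $\mu(z)\delta_{f'_k(z)}$.

Let $\mathrm{MB}$ consist of the parents, children and co-parents of $k$ in $M$. The conditional density of $x$ given $z$ under $q$ depends only on $z_{\rm MB}$. By (7), so does $\lambda_z/q_{[d]\setminus\{k\}}(z)$. Hence $f_k'$ agrees with a function of $z_{\rm MB}$ on the set $\{\mu\ne0\}$, which has positive measure. By (A2) and Fubini's theorem, $\mathrm{Pa}'_k\subseteq\mathrm{MB}$.

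**Step 2: Edges leaving $k$ are affine.** Let $l$ be a child of $k$ with noise $\varphi_\sigma$, and put $y=x_l$. Integrate (7) over the nodes after $l$. Then fix the coordinates $\tilde z$ in $[l]\setminus\{k,l\}$ outside a null set. For a.e. $y$, the function
$$x\mapsto q_{[l-1]}(x,\tilde z)\big[(1-\pi_l)\varphi_\sigma(y-f_l(x,\tilde z))+\pi_lg_l(y)\big]$$
lies in $\mathcal E_\tau+\mathbb R\eta$, with $\tau=1/(2\sigma'^2)$. Lemma A.3 applies with
$$F=f_l(\cdot,\tilde z)/\sigma^2,\qquad v=q_{[l-1]}(\cdot,\tilde z)\,e^{-\sigma^2F^2/2},\qquad \mathcal W=\operatorname{span}\{\eta,\ q_{[l-1]}(\cdot,\tilde z)\}.$$
So $k\to l$ is affine.

**Step 3: Removing the descendants.** By (6), $S_Jq$ is log-quadratic in $x$. Apply Lemma A.5 for $l=d,\dots,k+1$. This gives a set $J_0\subseteq J\cap[k]$, containing no parent of any child of $k$, such that $F=S_{J_0}q_{[k]}$ is log-quadratic in $x$.

Since $k$ has a child, $k\notin J_0$. Since $J\subseteq\mathrm{MB}\cup\{k\}$, it follows that $J_0\subseteq\mathrm{Pa}_k$.

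From now on let $z=x_{[k-1]}$. By Lemma A.4,
$$F(\cdot,z)=u(z)\,\mathcal N(m_z,s_z^2),\qquad u=S_{J_0}q_{[k-1]}.$$

**Step 4: Node $k$ is quiet.** If $k$ is a root, then $J_0=\emptyset$ and $F=q_{[k-1]}q_k$. So $q_k$ is Gaussian.

Otherwise let $\varphi_\sigma$ be the noise of $k$. Lemma A.1 gives new measures $\lambda_z$ and a constant $b>0$ with
$$F(\cdot,z)=\varphi_\sigma*\lambda_z+u(z)\pi_kg_k,\qquad \lambda_z^{\rm at}=b\,q_{[k-1]}(z)\,\delta_{f_k(z)}\ne0 .$$
If $u(z)=0$, then $F(\cdot,z)=0$ and so $\lambda_z=0$. Hence $u\neq0$ a.e. For a.e. pair $(z,z')$,
$$\mathcal N(m_z,s_z^2)-\mathcal N(m_{z'},s_{z'}^2)=\varphi_\sigma*\ell,\qquad \ell=\frac{\lambda_z}{u(z)}-\frac{\lambda_{z'}}{u(z')},$$
and $\ell$ has exactly two atoms, at $f_k(z)\ne f_k(z')$.

The Fourier transform of $\ell$ is bounded and not identically zero. This forces $s_z,s_{z'}\ge\sigma$, and thus
$$\ell=\mathcal N(m_z,s_z^2-\sigma^2)-\mathcal N(m_{z'},s_{z'}^2-\sigma^2).$$
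Two atoms require $s_z=s_{z'}=\sigma$, so $\ell=\delta_{m_z}-\delta_{m_{z'}}$. For a.e. $z'$ we have $f_k(z')\neq m_z$. Therefore $m_z=f_k(z)$ and $b\,q_{[k-1]}(z)=u(z)$.

Integrating the last identity gives $b=1$, so $F=q_{[k-1]}P_k$. Integrating $F$ over $z$ now gives $q_k=\bar P_k$. As $q_k=(1-\pi_k)\bar P_k+\pi_kg_k$, we conclude $\pi_k(g_k-q_k)=0$. So $k$ is quiet.

**Step 5: Induction.** By this contradiction, every sink of $M'$ is a sink of $M$. Removing one leaves two equivalent models that still satisfy the hypothesis. By induction, $M$ and $M'$ have a common topological order, and Theorem 4.1 shows that their DAGs agree. ∎

### A.4 Joint identifiability for polynomial Gaussian SCMs

*Proof of Theorem 4.6.* Clearly 3 implies 2. If $P_j=g_j$ at a root, lowering $\pi_j$ leaves $p$ unchanged, so 2 implies 1. Now assume 1. We use that distinct Gaussian densities are linearly independent [12].

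**Step 1: No latent variable is Gaussian.** Suppose $X_k^*$ is the first Gaussian one in a topological order. Every value of $\mathbf Z=(Z_j)_j$ has positive probability. Given $\mathbf Z$, the variable $X_k^*$ is therefore a polynomial in independent standard Gaussians with sub-Gaussian tails.

A polynomial of degree $n$ exceeds $\varepsilon R^n$ in absolute value on some unit ball at distance $R$ from the origin, for all large $R$. This ball has probability at least $e^{-CR^2}$, so sub-Gaussian tails force $n\le1$. Thus all conditional laws of $X_k^*$ given $\mathbf Z$ are Gaussian. By linear independence they coincide.

If $k$ is a root, this says $P_k=g_k$, which is excluded. Otherwise, the assignment with $Z_k=0$ and all other $Z_i=1$ shows that $f_k$ has degree one.

Let $j$ be the first parent of $k$. Condition on $Z_k=0$ and on $Z_i=1$ for $j<i<k$. This does not change the law of $X_j^*$ or of $X_k^*$. Now $X_k^*=\beta X_j^*+N$ with $\beta\ne0$ and an independent Gaussian $N$. Dividing characteristic functions shows that $X_j^*$ is Gaussian, a contradiction.

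**Step 2: Recovery of the model.** By Step 1, no node is quiet, since all $\pi_k>0$ and all $g_k$ are Gaussian. Theorem 4.5 identifies the DAG, and Theorem 4.1 identifies $P_k$ at all non-roots.

At a root, $p_j=r_jP_j+\rho_jg_j$ mixes two distinct Gaussians with weights $r_j>1/2>\rho_j>0$. Linear independence identifies $P_j$ and $g_j$. Corollary 4.3 then identifies $\boldsymbol\pi_{\rm red}$.

At a non-root, $p_k=r_k\bar P_k+\rho_kg_k$, and $\bar P_k$ is identified by Step 3 of Lemma A.2. As $\rho_k>0$, this identifies $g_k$. ∎

### A.5 Limits of identifiability

**Remark A.6 (Sinks and roots).** At a sink with $g_j=h_j$, only $\rho_j$ affects $p$, as noted in [1]. At a root, $(P_j,\pi_j,g_j)$ affects $p$ only through $q_j$.

Now let $j$ be a pendant root with child $k$. The settings $(\omega_j,\pi_k,g_k)=(0,\varepsilon,\bar P_k)$ and $(\omega_j,\pi_k,h_j)=(\varepsilon,0,q_j)$ both give $(X_j,X_k^*)$ the density $q_j\cdot((1-\varepsilon)P_k+\varepsilon\bar P_k)$. No other mechanism reads $X_j^*$, so the two settings are equivalent.

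**Remark A.7 (Flat mechanisms).** Corollary 4.3 fails without (A2), even when all components are known. Take $1\to2$ with
$$P_1=(1+\tfrac12\operatorname{sgn}x_1)\varphi_1,\quad g_1=h_1=\varphi_1,\quad P_2=\mathcal N(\operatorname{sgn}x_1,1),\quad g_2=h_2=\tfrac67\mathcal N(1,1)+\tfrac17\mathcal N(-1,1).$$
The observed law mixes four fixed components, indexed by the sign of $X_1$ and the sign of the mean of $X_2$. Both $(\pi_1,\omega_1,\rho_2)=(0,\frac13,0)$ and $(\frac13,0,\frac7{16})$ give $(+,+),(+,-),(-,+),(-,-)$ the weights $\frac58,\frac1{24},\frac18,\frac5{24}$.

**Remark A.8 (Quiet nodes).** Each kind of quiet node can make an affine edge reversible. For roots, the bivariate linear Gaussian model is an example.

For $\pi_k=0$, take $X_2^*=f(X_1^*)+U_2$ and $X_3^*=X_2^*+U_3$, with standard Gaussian noises and $\pi_2=\pi_3=0$. The same latent law arises from
$$X_3^*=f(X_1^*)+\mathcal N(0,2),\qquad X_2^*=\tfrac12\big(f(X_1^*)+X_3^*\big)+\mathcal N(0,\tfrac12).$$
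The case $\pi_2>0$, $g_2=q_2$, $\omega_1=0$ reduces to this one by Remark A.6.
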